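# Accelerated Distributed Training with Adaptive and Bidirectional Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Makarenko et al. (2022) proved an $\mathcal O(1/T)$ convex rate for gradient descent with three point compressors (3PC), assuming that the iterates stay bounded. This class of compressors contains EF21, lazy aggregation and the adaptive rule AdaCGD. We propose Acc3PC, whose last iterate converges at the rate $\mathcal O(1/T^2)$ for every 3PC compressor, with no boundedness assumption. It compresses in both directions and sends one message per link per gradient evaluation. With $\alpha$-contractive compressors, $L$-smooth losses and initial distance $R$, it needs $\mathcal O(\alpha^{-1}\sqrt{LR^2/\varepsilon})$ rounds after initialization. This matches the known lower bound, which earlier guarantees miss by a factor $1/\alpha$ or by logarithmic factors. We also show that the original method has bounded iterates under a suitable constant stepsize.

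## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where worker $i$ can evaluate $\nabla f_i$ and exchanges messages with a server. The local losses need not be similar. We write $x^\star$ for a minimizer, $f^\star=f(x^\star)$ and $R=\|x^0-x^\star\|$.

### 1.1 Distributed learning with three point compressors

A possibly randomized map $\mathcal C$ is *$\alpha$-contractive* if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$. Top-$K$ is an example, with $\alpha=K/d$. Richtárik et al. (2022) introduced a broader notion, which may use the previous output $h$ and the previous input $y$.

**Definition 1.** A possibly randomized map $\mathcal C_{h,y}(x)$ is a *3PC compressor* with constants $A\in(0,1]$ and $B\ge0$ if, for all $h,y,x$,

$$\mathbb E\|\mathcal C_{h,y}(x)-x\|^2\le(1-A)\|h-y\|^2+B\|x-y\|^2.\tag{2}$$

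We put $\tau=\sqrt{B/A}$.

The associated gradient method is

$$x^{t+1}=x^t-\frac\gamma n\sum_{i=1}^n\tilde g_i^t,\qquad \tilde g_i^{t+1}=\mathcal C_{\tilde g_i^t,\nabla f_i(x^t)}\big(\nabla f_i(x^{t+1})\big).\tag{3}$$

### 1.2 Adaptive compression

Makarenko et al. (2022) showed that switching among finitely many 3PC compressors gives another one, called Ada3PC. Their main example, AdaCGD, uses contractive maps $\mathcal C_1,\dots,\mathcal C_\ell$ and a trigger $\zeta\ge0$. It returns the first of

$$h,\quad h+\mathcal C_1(x-h),\quad\dots,\quad h+\mathcal C_{\ell-1}(x-h)$$

whose squared distance to $x$ is at most $\zeta\|x-y\|^2$. If there is none, it returns $h+\mathcal C_\ell(x-h)$. The case $\ell=1$ is CLAG, which includes EF21 (Richtárik et al., 2021) and the 3PC form of LAG (Chen et al., 2018).

## 2 Motivation and Background

### 2.1 The convex theory of 3PC

Let $L_-$ and $L_+$ be the smoothness constants of Section 5.1. The main theorem of Makarenko et al. concerns (3) with convex $f_i$ and $\gamma\le1/(L_-+\sqrt2\tau L_+)$. Assuming $\mathbb E\|x^t-x^\star\|^2\le\Omega^2$ for all $t$, it gives

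$$\mathbb Ef(x^T)-f^\star\le\max\Big\{\frac1\gamma,\frac1A\Big\}\frac{2(\Omega^2+\Phi^0)}{T},\tag{4}$$

where $\Phi^0\ge0$ is an initial Lyapunov value. No estimate of $\Omega$ is given, and the server does not compress.

### 2.2 Existing results for contractive compressors

For a fixed contractive compressor, more is now known (Table 1).

EControl (Gao et al., 2024) has an unaccelerated rate in terms of $R$. NEOLITHIC (He et al., 2023) is optimal up to logarithms, but repeats compression about $1/\alpha$ times or more per gradient. ADEF (Gao et al., 2025) accelerates with two messages per gradient, at the price of a factor $\alpha^{-2}$. Its authors ask whether this factor can be improved, and whether EControl can be accelerated.

One could obtain the order $1/\alpha$ by giving ADEF a compressor repeated $\lceil1/\alpha\rceil$ times. For Top-$K$, however, this means sending whole vectors. None of these analyses covers lazy or adaptive triggers.

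The accelerated method of Qian et al. (2021) and the tight EF21 analysis of Berg Thomsen et al. (2026) require strong convexity.

**Table 1.** Order of the number of rounds, excluding initialization, for exact gradients, convex $L$-smooth $f_i$ and $\alpha$-contractive compression.

| Method | Covers all 3PC? | Messages per gradient | Rounds |
|---|---|---|---|
| Bound (4) | yes | 1 | $\alpha^{-1}L\Omega^2/\varepsilon$ or more |
| EControl | no | 1 | $\alpha^{-1}LR^2/\varepsilon$ |
| NEOLITHIC | no | $\gtrsim1/\alpha$ | $\alpha^{-1}\sqrt{LR^2/\varepsilon}\,\log(1/\varepsilon)$, up to further logarithms |
| ADEF | no | 2 | $\alpha^{-2}\sqrt{LR^2/\varepsilon}$ |
| **Acc3PC** | **yes** | **1** | $\alpha^{-1}\sqrt{LR^2/\varepsilon}$ |
| Lower bound (He et al., 2023) | | | $\alpha^{-1}\sqrt{LR^2/\varepsilon}$ |

## 3 Summary of Contributions

- **Acceleration for the whole 3PC class.** Theorem 1 gives an $\mathcal O(1/T^2)$ rate under the hypotheses of (4), with the boundedness assumption removed.
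- **Optimal dependence on compression.** Corollary 2 attains the lower bound with one message per gradient. For exact gradients, this answers the question of Gao et al. (2025) about accelerating EControl.
- **Additive cost of bidirectional compression.** The worker and server constants enter as a sum. In the nonconvex bidirectional bound of Makarenko et al., they are multiplied.
- **Bounded iterates for the original method.** Theorem 2 bounds $\Omega$ explicitly and gives an $\mathcal O(1/T^2)$ rate for the squared gradient norm of (3).

## 4 Acc3PC: An Accelerated 3PC Method

Let $\mathcal C^W$ and $\mathcal C^M$ be the 3PC compressors of the workers and the server, with constants $A_W,\tau_W$ and $A_M,\tau_M$. Inequality (2) is assumed to hold conditionally on the arguments of each call. Independence across workers is not needed.

**Algorithm 1 (Acc3PC).** The inputs are $x^0$, possibly random estimators $\tilde g_i^0$ and $g^0$, and a parameter $\eta>0$. Put

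$$\gamma=\eta/L_-,\qquad k_t=t+1/\eta,\qquad \tilde g^t=\tfrac1n\textstyle\sum_i\tilde g_i^t.$$

Initialize $v^0=x^0$, $c_i^0=c^0=0$, $u_i^0=\nabla f_i(x^0)$ and $u^0=m^0=\tilde g^0$. For $t=0,1,\dots$:

1. Every worker, knowing $g^t$, computes
$$x^{t+1}=x^t-\gamma g^t+\frac5{k_t}(v^t-x^t),\qquad v^{t+1}=v^t-\frac{\gamma\eta k_t}{5}g^t.$$
2. Worker $i$ computes
$$c_i^{t+1}=\frac{k_t}{k_{t+1}}\big(c_i^t+\eta(\tilde g_i^t-\nabla f_i(x^t))\big),\qquad u_i^{t+1}=\nabla f_i(x^{t+1})-c_i^{t+1},$$
and communicates $\tilde g_i^{t+1}=\mathcal C^W_{\tilde g_i^t,u_i^t}(u_i^{t+1})$.
3. The server computes
$$m^{t+1}=\frac{\tau_Mm^t+\tilde g^{t+1}}{1+\tau_M},\qquad c^{t+1}=\frac{k_t}{k_{t+1}}\big(c^t+\eta(g^t-\tilde g^t)\big),\qquad u^{t+1}=m^{t+1}-c^{t+1},$$
and broadcasts $g^{t+1}=\mathcal C^M_{g^t,u^t}(u^{t+1})$.

As in (3), only the change in an estimator is transmitted, and a skipped round costs nothing.

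The ingredients have precedents. The corrections $c_i^t$ and $c^t$ are a weighted form of the damped error feedback of EControl. We analyze them through virtual iterates, as in Stich et al. (2018) and ADEF. Averaging before compression, as in $m^t$, was used against stochastic noise by Fatkhullin et al. (2023).

Step 1 is Nesterov's scheme with a gradient step about $1/\eta$ times longer than the one normally paired with this update of $v^t$. It is a discrete form of Hessian-driven damping (Attouch et al., 2016). Our main observation is that this damping dissipates enough energy to absorb the 3PC error when $\eta$ is of order $1/\tau$.

## 5 Theory

### 5.1 Assumptions

**Assumption 1.** The function $f$ is convex, has a minimizer, and is $L_-$-smooth, where $L_->0$ is the smallest such constant.

**Assumption 2.** The $f_i$ are differentiable, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_+^2\|x-y\|^2$ for all $x,y$.

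Let $L_c$ be any constant for which there are weights $w_i>0$ with mean one such that

$$\frac1n\sum_{i=1}^n\frac1{w_i}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_c\langle\nabla f(x)-\nabla f(y),x-y\rangle\quad\text{for all }x,y.\tag{5}$$

Set $L_c=\infty$ if there is none. By Cauchy–Schwarz, $L_-\le\min\{L_+,L_c\}$.

If each $f_i$ is convex and $L_i$-smooth with $L_i>0$, cocoercivity gives (5) with $L_c=\bar L:=\frac1n\sum_iL_i$ and $w_i=L_i/\bar L$. These weights come from Richtárik et al. (2024). Assumption 2 allows $L_i\le\sqrt nL_+$, so **$L_c$ is finite under the hypotheses of (4)**.

We measure the initial error by

$$G^0=\frac1n\sum_i\mathbb E\|\tilde g_i^0-\nabla f_i(x^0)\|^2+\mathbb E\|g^0-\tilde g^0\|^2<\infty.$$

For method (3), the last term is absent.

### 5.2 The constants of AdaCGD

The general Ada3PC bound uses the worst constants among all compression levels. For AdaCGD, only the last level matters.

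**Lemma 1.** If $\mathcal C_\ell$ is $\alpha$-contractive, then AdaCGD satisfies (2) with $A=1-\sqrt{1-\alpha}$ and $B=\zeta+(1-A)^2/A$. In particular,

$$1/A\le1+\tau\le2/\alpha+\sqrt{2\zeta/\alpha}.$$

*Proof.* For every outcome, the squared error is at most $\zeta\|x-y\|^2+\|h+\mathcal C_\ell(x-h)-x\|^2$. The expectation of the second term is at most

$$(1-A)^2\|x-h\|^2\le(1-A)\|h-y\|^2+\frac{(1-A)^2}{A}\|x-y\|^2,$$

by Young's inequality. Finally, $A\ge\alpha/2$ and $(1-A)/A\le\tau\le(1-A)/A+\sqrt{\zeta/A}$. ∎

### 5.3 Convergence

**Convergence of Acc3PC.** Write $A_*=\min\{A_W,A_M\}$.

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that $T\ge1$, $\eta$ and $\kappa$ satisfy

$$\kappa\ge\min\Big\{\frac{L_c}{L_-},\ (1+\eta T)\frac{L_+^2}{L_-^2}\Big\},\qquad \frac1\eta\ge\frac{32}{A_*}+32\tau_M+200\tau_W\sqrt\kappa.\tag{6}$$

Then Algorithm 1 satisfies

$$\mathbb Ef(x^T)-f^\star\le\frac{\Lambda}{(1+\eta T)^2},\qquad \Lambda:=8L_-R^2+\frac{400\,G^0}{L_-}.$$

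With $\kappa=L_c/L_-<\infty$, a single choice of $\eta$ works for all $T$.

**Corollary 1.** Let $0<\varepsilon<\Lambda$ and $N=\sqrt{\Lambda/\varepsilon}$. For a suitable $\eta$, Acc3PC reaches $\mathbb Ef(x^T)-f^\star\le\varepsilon$ with

$$T=\mathcal O\Big(\Big(\frac1{A_*}+\tau_M\Big)N+\tau_W\min\Big\{\sqrt{\frac{L_c}{L_-}}\,N,\ \frac{L_+}{L_-}N^{3/2}\Big\}\Big).$$

*Proof.* Take $\kappa=\min\{L_c/L_-,\,2NL_+^2/L_-^2\}$, the largest $\eta$ allowed by the second condition in (6), and $T=\lceil(N-1)/\eta\rceil$. Then $N\le1+\eta T\le2N$, so Theorem 1 applies. ∎

To compare with (4), take an uncompressed downlink and $G^0=\mathcal O(L_-^2R^2)$. Suppose that $1/A_W\le1+\tau_W$, as in Lemma 1. Since $\Omega\ge R$, bound (4) requires at least of order $(1+\tau_WL_+/L_-)N^2$ rounds. Corollary 1 saves a factor of order at least $\sqrt N$, however large $L_c$ is.

**Corollary 2.** Let each $f_i$ be convex and $L_i$-smooth. Use EF21 with contraction parameters $\alpha_W$ and $\alpha_M$. Alternatively, use AdaCGD with these parameters at its last level and triggers at most $1/\alpha_W$ and $1/\alpha_M$. If $G^0=\mathcal O(L_-^2R^2)$ and $\varepsilon\le L_-R^2$, then it suffices to take

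$$T=\mathcal O\Big(\frac1{\alpha_W}\sqrt{\frac{\bar LR^2}{\varepsilon}}+\frac1{\alpha_M}\sqrt{\frac{L_-R^2}{\varepsilon}}\Big).$$

*Proof.* Combine Lemma 1 with Corollary 1, taking $L_c=\bar L$. ∎

One uncompressed round gives $G^0=0$. Compressed messages also suffice. Put $\Gamma=\frac1n\sum_i\|\nabla f_i(x^0)\|^2$ and $g^0=0$, and perform $j$ EF21 updates at $x^0$, starting from zero. Then $G^0\le3(1-\alpha_W)^j\Gamma+2L_-^2R^2$. Thus $j=\lceil\alpha_W^{-1}\log(1+\Gamma/(L_-^2R^2))\rceil$ is enough, independently of $\varepsilon$.

He et al. (2023) consider $n\ge2$ convex $L$-smooth losses, $\alpha$-contractive uplinks and a free downlink. They prove that centralized, synchronous, zero-respecting methods need at least of order $\alpha^{-1}\sqrt{LR^2/\varepsilon}$ rounds in the worst case, for small $\varepsilon$. Corollary 2 matches this whenever $\alpha_M\gtrsim\alpha_W=\alpha$.

**Convergence of the original method.**

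**Theorem 2.** Let Assumptions 1 and 2 hold with $L_c<\infty$. Run (3) with

$$0<\gamma\le\Big(\frac{4L_-}{A}+8\tau\sqrt{L_-L_c}\Big)^{-1},$$

and put $Q=4R^2+8G^0/L_-^2$. Then, for all $T\ge1$,

$$\mathbb E\|x^T-x^\star\|^2\le Q,\qquad \mathbb Ef(x^T)-f^\star\le\frac{Q}{2\gamma T},\qquad \mathbb E\|\nabla f(x^T)\|^2\le\frac{2Q}{\gamma^2T^2}.$$

For convex $L$-smooth $f_i$ and the compressors of Lemma 1, this permits $\gamma$ of order $1/((1+\tau)L)$, the same worst-case order as in (4).

## 6 Discussion and Limitations

Our results concern exact gradients, so they do not supersede the stochastic guarantees of ADEF or NEOLITHIC. We count rounds and do not estimate how often a trigger saves a message. The numerical constants are not optimized, and we report no experiments.

When $L_-L_c\gg L_+^2$, the stepsize in Theorem 2 can be much smaller than that in (4). We do not know whether the conclusions of Theorem 2 survive at the larger stepsize. Corollary 1 improves on (4) in this regime as well.

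# Appendix

## A Basic facts

For both methods, put $\eta=\gamma L_-$ and $k_t=t+1/\eta$. Then $\eta k_t\ge1$ and $k_{t+1}\le(1+\eta)k_t$ for $t\ge0$. Define

$$\phi_t=\gamma(f(x^t)-f^\star),\quad p^t=\gamma\nabla f(x^t),\quad s^t=x^{t+1}-x^t,\quad \delta^t=p^{t+1}-p^t,\quad D_t=\langle\delta^t,s^t\rangle.$$

The function $\gamma f$ is convex and $\eta$-smooth. The standard inequalities for such functions (Nesterov, 2018, Theorem 2.1.5) give

$$\|\delta^t\|^2\le\eta D_t,\qquad \phi_{t+1}-\phi_t\le\langle p^t,s^t\rangle+D_t,\qquad \langle p^t,x^t-x^\star\rangle\ge\phi_t+\frac{\|p^t\|^2}{2\eta}.\tag{7}$$

They also give $\phi_0\le\eta R^2/2$ and $\|p^0\|\le\eta R$.

For a sequence $y$ of random vectors, define

$$\|y\|_T=\Big(\sum_{t=0}^{T-1}k_t^2\,\mathbb E\|y^t\|^2\Big)^{1/2},\qquad \Delta y^0=0,\qquad \Delta y^t=y^t-y^{t-1}\quad(t\ge1).$$

This seminorm is finite for every sequence below, by induction from (2) and Assumption 2.

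**Lemma 2.** Let $A\in(0,1]$ and $\eta\le A/4$. If $\mathbb E\|r^t\|^2\le(1-A)\mathbb E\|r^{t-1}\|^2+B\,\mathbb E\|b^t\|^2$ for $t\ge1$, then

$$\|r\|_T\le\frac1\eta\sqrt{\frac2A\mathbb E\|r^0\|^2}+\sqrt{\frac{2B}A}\,\|b\|_T.$$

*Proof.* We have $(1+\eta)^2(1-A)\le1-A/2$. Multiply the recursion by $k_t^2$ and sum to get

$$\|r\|_T^2\le\eta^{-2}\mathbb E\|r^0\|^2+(1-A/2)\|r\|_T^2+B\|b\|_T^2.$$

Rearrange and take square roots. ∎

Let $\nabla f_i(x)$ and $\nabla f(x)$ denote the sequences of gradients along the iterates. Put

$$H=\frac1n\sum_i\|\Delta\nabla f_i(x)\|_T,\qquad H_0=\|\Delta\nabla f(x)\|_T,$$

$$\Sigma=\sum_{t<T}k_{t+1}^2\mathbb ED_t,\qquad \Sigma'=2\sum_{t<T}k_t\mathbb E\|s^t\|^2.$$

**Lemma 3.** We have $\gamma^2H_0^2\le\eta\Sigma$ and $H^2\le L_+^2k_T\Sigma'$. If $L_c<\infty$, then also $\gamma^2H^2\le\gamma L_c\Sigma$.

*Proof.* The first bound follows from (7). For positive weights with mean one, Cauchy–Schwarz gives

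$$H^2\le\frac1n\sum_iw_i^{-1}\|\Delta\nabla f_i(x)\|_T^2.$$

For the second bound, take $w_i=1$ and use Assumption 2 together with $k_{t+1}^2\le2k_tk_T$. For the third, use (5). ∎

## B Proofs for Section 5

### B.1 Theorem 1

Lemma 4 treats the accelerated scheme under arbitrary perturbations of the position. Lemma 5 controls the error of one compressed link. We then apply it to the workers and to the server.

**Lemma 4.** Let $\eta\le1/32$ and $z^0=x^0$. For arbitrary vectors $\xi^t$, suppose that

$$x^{t+1}=x^t-p^t+\frac5{k_t}(z^t-x^t)-\xi^t,\qquad z^{t+1}=z^t-\frac{\eta k_t}5p^t.\tag{8}$$

Then

$$2\eta k_T^2\,\mathbb E\phi_T+\tfrac12(\Sigma+\Sigma')\le\tfrac{29}2R^2+7\eta\|\xi\|_T^2.$$

*Proof.* Put $W_t=2\eta k_t^2+k_t$ for $t\ge-1$, and define

$$P^t=5(z^t-x^t)-k_tp^t,\qquad V_t=W_{t-1}\phi_t+\tfrac12\|P^t\|^2+\tfrac{25}2\|z^t-x^\star\|^2.$$

Fix $t\ge0$ and drop this index from $k,W,p,s,\delta,D,\xi$. We bound the increments of the three terms of $V_t$.

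First, $W_t-W_{t-1}=4\eta k-2\eta+1\le5\eta k$. Hence (7) gives

$$W_t\phi_{t+1}-W_{t-1}\phi_t\le W\langle p,s\rangle+WD+5\eta k\phi_t.$$

Second, (8) implies

$$P^t=k(s+\xi),\qquad P^{t+1}-P^t=-(\eta k+1)p-5s-(k+1)\delta.$$

Using $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$, $\eta k+1\le2\eta k$ and (7), we obtain

$$\begin{aligned}\tfrac12\|P^{t+1}\|^2-\tfrac12\|P^t\|^2\le{}&-k\langle s+\xi,\ (\eta k+1)p+5s+(k+1)\delta\rangle\\&+6\eta^2k^2\|p\|^2+\tfrac{75}2\|s\|^2+\tfrac32\eta(k+1)^2D.\end{aligned}$$

Third, $5(z^t-x^\star)=5(x^t-x^\star)+k(p+s+\xi)$. Together with (7) and (8), this gives

$$\tfrac{25}2\big(\|z^{t+1}-x^\star\|^2-\|z^t-x^\star\|^2\big)\le-5\eta k\phi_t-\eta k^2\langle p,s+\xi\rangle-\eta k^2\big(1-\tfrac\eta2\big)\|p\|^2.$$

Add the three inequalities. The terms in $\phi_t$ and $\langle p,s\rangle$ cancel, leaving

$$\begin{aligned}V_{t+1}-V_t\le{}&-\eta k^2\big(1-\tfrac{13}2\eta\big)\|p\|^2-\big(5k-\tfrac{75}2\big)\|s\|^2\\&-\big(k(k+1)-W-\tfrac32\eta(k+1)^2\big)D\\&-\langle\xi,\ Wp+5ks+k(k+1)\delta\rangle.\end{aligned}$$

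Since $W\le3\eta k^2$ and $k\le\eta k^2$, Young's inequality and (7) yield

$$\begin{aligned}W\|p\|\|\xi\|&\le\tfrac34\eta k^2\|p\|^2+3\eta k^2\|\xi\|^2,\\5k\|s\|\|\xi\|&\le\tfrac52k\|s\|^2+\tfrac52\eta k^2\|\xi\|^2,\\k(k+1)\|\delta\|\|\xi\|&\le\tfrac14k(k+1)D+\tfrac32\eta k^2\|\xi\|^2.\end{aligned}$$

Because $k\ge1/\eta\ge32$, we have

$$\tfrac{13}2\eta\le\tfrac14,\qquad \tfrac52k-\tfrac{75}2\ge k,\qquad \tfrac34k(k+1)-\tfrac92\eta(k+1)^2\ge\tfrac12(k+1)^2.$$

Therefore

$$V_{t+1}-V_t\le-\tfrac12(k+1)^2D-k\|s\|^2+7\eta k^2\|\xi\|^2.$$

Sum over $t<T$ and take expectations. To finish, note that $V_0\le(\frac32+\frac12+\frac{25}2)R^2$ and

$$W_{T-1}=2\eta k_T^2+(1-4\eta)k_T+2\eta-1\ge2\eta k_T^2.\qquad∎$$

**Lemma 5.** Let $\mathcal C$ be a 3PC compressor with $\eta\le A/4$ and $\eta\tau\le1/20$. Given $h^0$ and sequences $q,m$ with $m^0=q^0$, set $c^0=0$ and

$$k_{t+1}c^{t+1}=k_t\big(c^t+\eta(h^t-q^t)\big),\qquad u^t=m^t-c^t,\qquad h^{t+1}=\mathcal C_{h^t,u^t}(u^{t+1}).$$

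Put $e=h-q+c$ and $I=\eta^{-1}\sqrt{2\mathbb E\|h^0-q^0\|^2/A}$. Then

$$\|c\|_T\le\|e\|_T\le\tfrac43\big(I+\|m-q\|_T\big)+2\tau\|\Delta m\|_T.$$

*Proof.* The recursion reads $k_{t+1}c^{t+1}=k_t((1-\eta)c^t+\eta e^t)$. Since $c^0=0$, it gives $\|c\|_T\le(1-\eta)\|c\|_T+\eta\|e\|_T$, which is the first claim.

It also gives

$$k_{t+1}\Delta c^{t+1}=\eta k_te^t-(1+\eta k_t)c^t.$$

As $1+\eta k_t\le2\eta k_t$, we get $\|\Delta c\|_T\le3\eta\|e\|_T$.

By (2), Lemma 2 applies to $r=h-u=e-(m-q)$ with $b=\Delta u$. Hence

$$\|e\|_T\le\|m-q\|_T+I+\sqrt2\tau\big(\|\Delta m\|_T+3\eta\|e\|_T\big).$$

Since $3\sqrt2\eta\tau\le1/4$ and $\frac43\sqrt2\le2$, the second claim follows. ∎

**Proof of Theorem 1.**

*Step 1: reduction to (8).* Define

$$e_i^t=\tilde g_i^t-\nabla f_i(x^t)+c_i^t,\qquad e^t=g^t-\tilde g^t+c^t.$$

Let bars denote averages over the workers, and set

$$z^t=v^t+\frac{\gamma k_t}5(\bar c^t+c^t),\qquad \xi^t=\gamma(\bar e^t+e^t).$$

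Adding the recursions for the corrections gives

$$k_{t+1}(\bar c^{t+1}+c^{t+1})-k_t(\bar c^t+c^t)=\eta k_t\big(g^t-\nabla f(x^t)\big).$$

Moreover, $\xi^t=\gamma g^t-p^t+\gamma(\bar c^t+c^t)$. Substituting these identities into step 1 of the algorithm yields (8).

*Step 2: the workers.* Since $\kappa\ge1$, condition (6) allows Lemma 5 on every link. Put $J=\sqrt{G^0}/(4\eta^{3/2})$. Whenever $\eta\le A/32$, we have $\eta^{-1}\sqrt{2G^0/A}\le J$.

Apply Lemma 5 with $q=m=\nabla f_i(x)$. Average over $i$, using Jensen's inequality for the initial terms. This gives

$$Y:=\frac1n\sum_i\|e_i\|_T\le\tfrac43J+2\tau_WH.$$

By the first claim of that lemma, the sequence $\nu=\tilde g-\nabla f(x)=\bar e-\bar c$ satisfies $\|\nu\|_T\le2Y$.

*Step 3: the server.* Let $m$ now be the server's running average. Put $\lambda=1/(1+\tau_M)$ and $y=m-\nabla f(x)$. Then $\mathbb E\|y^0\|^2\le G^0$, and for $t\ge1$,

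$$y^t=(1-\lambda)y^{t-1}+\lambda\Big(\nu^t-\tau_M\big(\nabla f(x^t)-\nabla f(x^{t-1})\big)\Big).$$

By (6), $\eta\le\lambda/32$. Convexity of $\|\cdot\|^2$ lets us apply Lemma 2 with $A=B=\lambda$, so $\|y\|_T\le J+\sqrt2(2Y+\tau_MH_0)$. Consequently,

$$\|m-\tilde g\|_T=\|y-\nu\|_T\le J+5Y+\tfrac32\tau_MH_0.$$

The definition of $m$ gives $\tau_M\Delta m=\tilde g-m$. Lemma 5 with $q=\tilde g$ therefore yields

$$\|e\|_T\le\tfrac43J+\tfrac{10}3\|m-\tilde g\|_T\le\tfrac{14}3J+\tfrac{50}3Y+5\tau_MH_0.$$

Combining this with Step 2,

$$\|\xi\|_T\le\gamma(Y+\|e\|_T)\le\gamma\big(29J+36\tau_WH+5\tau_MH_0\big).\tag{9}$$

*Step 4: absorbing the error.* Let $S^2=\Sigma+\Sigma'$. We have

$$\gamma L_c=\eta\frac{L_c}{L_-},\qquad \gamma^2L_+^2k_T=\eta(1+\eta T)\frac{L_+^2}{L_-^2}.$$

Thus Lemma 3 and (6) give $\gamma H\le\sqrt{\eta\kappa}\,S$ and $\gamma H_0\le\sqrt\eta\,S$. By (9) and (6),

$$\sqrt\eta\,\|\xi\|_T\le\frac{29\sqrt{G^0}}{4L_-}+\eta\big(36\tau_W\sqrt\kappa+5\tau_M\big)S\le\frac{29\sqrt{G^0}}{4L_-}+\frac9{50}S.$$

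Squaring gives $7\eta\|\xi\|_T^2\le736\,G^0/L_-^2+S^2/2$. Lemma 4 now implies

$$2\eta k_T^2\,\mathbb E\phi_T\le\tfrac{29}2R^2+736\,G^0/L_-^2.$$

The left side equals $2(1+\eta T)^2(\mathbb Ef(x^T)-f^\star)/L_-$, which proves the theorem. ∎

### B.2 Theorem 2

We adapt a potential of the type used for exact gradient descent by Taylor and Bach (2019). A gradient-norm potential for strongly convex EF21 appears in Berg Thomsen et al. (2026).

Here $\eta\le A/4\le1/4$. Put $\xi^t=\gamma(\tilde g^t-\nabla f(x^t))$, so that $s^t=-p^t-\xi^t$. Define

$$\omega_t=1+\frac1{\eta k_t}\in(1,2],\qquad U_t=\tfrac12k_t^2\|p^t\|^2+2k_t\phi_t+\omega_t\|x^t-x^\star\|^2.$$

We again drop the index $t$ and treat the three terms in turn.

First, (7) and Young's inequality give

$$\tfrac12\|p+\delta\|^2-\tfrac12\|p\|^2=-D-\langle\xi,\delta\rangle+\tfrac12\|\delta\|^2\le-\tfrac12D+\eta\|\xi\|^2.$$

So the first term of $U_t$ increases by at most $(k+1)\|p\|^2+(k+1)^2(\eta\|\xi\|^2-D/2)$.

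Second, smoothness gives

$$\phi_{t+1}-\phi_t\le\langle p,s\rangle+\tfrac12\|s\|^2=\tfrac12\big(\|\xi\|^2-\|p\|^2\big).$$

So the second term increases by at most $2\phi_t+(k+1)(\|\xi\|^2-\|p\|^2)$.

Third, (7) gives $\|x^t-p-x^\star\|^2\le\|x^t-x^\star\|^2-2\phi_t$. By Young's inequality,

$$\omega_{t+1}\|x^{t+1}-x^\star\|^2\le\omega_t\|x^t-p-x^\star\|^2+\frac{\omega_t\omega_{t+1}}{\omega_t-\omega_{t+1}}\|\xi\|^2.$$

So the third term increases by at most $-2\phi_t+4\eta k(k+1)\|\xi\|^2$.

Add these bounds, use $k+1\le5k/4$ and $\eta k\ge1$, and sum over $t<T$. Since $U_0\le\frac72R^2$, we obtain

$$\mathbb EU_T+\tfrac12\Sigma\le\tfrac72R^2+8\eta\|\xi\|_T^2.$$

Lemma 2, applied to each $\tilde g_i-\nabla f_i(x)$, gives $\|\xi\|_T\le L_-^{-1}\sqrt{2G^0/A}+\sqrt2\tau\gamma H$. By Lemma 3 and the stepsize condition,

$$8\eta\|\xi\|_T^2\le\frac{32\eta G^0}{AL_-^2}+32\gamma^2\tau^2L_-L_c\Sigma\le\frac{8G^0}{L_-^2}+\tfrac12\Sigma.$$

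Hence $\mathbb EU_T\le Q$. The three terms of $U_T$ are nonnegative, $\omega_T\ge1$ and $k_T\ge T$, so the three claims follow. ∎
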